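# Learning operators of near-optimal size for weak solutions to the Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yu proved that the map from initial data to 2D Leray–Hopf solutions can be approximated in mean square by encoder–decoder ReLU networks, for every distribution of bounded energy. Their bound on the network size is exponential in the encoding dimension. We show that nearly linear size suffices, in a stronger norm and with no smoothness assumption. If the data can be approximated by $n$-dimensional subspaces at the rate $n^{-\alpha}$, with $\alpha<1$, then networks of size $O(n\log^9 n)$ approximate the solutions at the same rate. This is optimal up to the logarithm, and the statement is false for every $\alpha>1$. If the data are approximable uniformly rather than on average, every rate is preserved up to an arbitrarily small loss. This last result also holds for regular solutions in 3D.

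## 1 Introduction

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with $d=2$ or $3$, and let $T,\nu>0$. We consider the incompressible Navier–Stokes equations
$$
\partial_tu+u\cdot\nabla u+\nabla \mathrm p-\nu\Delta u=0,\qquad \operatorname{div}u=0,\qquad u|_{t=0}=a \tag{1.1}
$$
on $\Omega=(0,T]\times\mathbb T^d$. Each datum of finite energy has a Leray–Hopf solution. In 2D this solution is unique and defines an operator $\Psi:a\mapsto u$.

A common way to learn such an operator is to place a neural network between a linear encoder of dimension $d_H$ and a linear decoder of dimension $d_Y$ [BHKS]. Wang and Yu [WY] proved that, for any probability measure on a ball of $L^2$, this architecture reaches any mean-square error $\epsilon$ in $L^2(0,T;H^1)$. Their argument uses only the Lipschitz continuity of $\Psi$. It gives a size bound of order $\epsilon^{-d_H/2}$ and no bound on $d_Y$. For general Lipschitz operators an exponential size cannot be avoided [La, LS].

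Algebraic bounds are known under two kinds of extra hypotheses. The first is Sobolev regularity of the data, which lets a network emulate a spectral scheme [KLM, La, CSW, Sch]. The closest result is [La, Theorem 25], which treats principal component analysis (PCA) encoders for the 2D equations. For $L^2$ data, finite element rates are known at positive times [LRZZ], but they degenerate as $t\to0$.

The second hypothesis is uniform decay of the coefficients of the data, which makes holomorphy effective [CD, HSZ]. The worst-case bounds in these works lose part of the exponent. For example, [CD] turns Kolmogorov widths of order $n^{-\alpha}$ into any rate below $\alpha-1$.

This paper keeps the hypotheses of [WY] and bounds the error by the variances of the data in an arbitrary orthonormal basis. The basis may oscillate or concentrate at any scales, so no Sobolev bound is available. Holomorphy alone gives no algebraic rate in this setting (Remark 4.1).

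The proof rests on a localization property. The heat flows of $m$ orthonormal fields can be large, in the scale-invariant sense, on only $O(m)$ parabolic boxes. We show that the nonlinear flow inherits this property, even for large data. The network solves the equation on those boxes. Elsewhere only the first quadratic interaction matters, and it is recovered from a few point values.

Several tools are borrowed. Lemma 3.4 is an inequality of the type introduced by Lieb [Li], and Lemma 3.5 is in the spirit of local smoothing near the initial time [JS]. Unrolled Picard iterations appear in [FTO, Sch]. Lemma 3.7 is panel clustering [HN]. Recovering a nonlinear term from point values is the idea of empirical interpolation [BMNP], which we implement by the iterated Monte Carlo method of [WW].

Section 2 gives the setting and the results. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

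## 2 Notation, learning setting and main results

### 2.1 Weak solutions

Let $H$ and $V$ be the mean-zero, divergence-free fields in $L^2(\mathbb T^d)$ and $H^1(\mathbb T^d)$, with $\|v\|_V=\|\nabla v\|_{L^2}$. Let $B_R$ be the closed ball of radius $R$ in $H$. A Leray–Hopf solution is a distributional solution of (1.1) in $L^\infty(0,T;H)\cap L^2(0,T;V)$ that satisfies the energy inequality.

The output space in [WY] is $Y=L^2(0,T;V)$. Our upper bounds use the stronger energy norm
$$
\mathcal Y=C([0,T];H)\cap Y,\qquad \|u\|_{\mathcal Y}^2=\sup_t\|u(t)\|_H^2+\|u\|_Y^2 .
$$
With $\mathsf P$ the Leray projection, put
$$
z_a(t)=e^{\nu t\Delta}a,\qquad \mathcal DF(t)=-\int_0^te^{\nu(t-s)\Delta}\mathsf P\operatorname{div}F(s)\,ds .
$$
For $d=2$ we use the following classical facts [Te]. The solution $u=\Psi(a)$ lies in $\mathcal Y$, is smooth for $t>0$, has nonincreasing enstrophy, and satisfies
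$$
u=z_a+\mathcal D(u\otimes u). \tag{2.1}
$$
Moreover, for $a,a'\in B_R$,
$$
\|\mathcal DF\|_{\mathcal Y}\le C\|F\|_{L^2(\Omega)},\qquad \|v\|_{L^4(\Omega)}\le C\|v\|_{\mathcal Y},\qquad \|\Psi(a)-\Psi(a')\|_{\mathcal Y}\le C\|a-a'\|_H. \tag{2.2}
$$

### 2.2 Learning framework

A ReLU network is a composition of affine maps, alternating with the componentwise map $x\mapsto x_+$. Its depth is the number of layers. Its size is the total number of nonzero weights and biases.

The identity, the absolute value, the maximum of two numbers, and the clipping of $x$ to $[-b,b]$ are computed exactly by networks of bounded size. Here $b\ge0$ may be an input.

By [Ya, Proposition 3], for $0<\eta<1/2$ there is a network $\times_\eta$ of size and depth $O(\log(1/\eta))$ with
$$
|\times_\eta(x,y)-xy|\le\eta\qquad\text{on }[-1,1]^2. \tag{2.3}
$$
The skip connections in that construction are removed by carrying a running sum.

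### 2.3 The learning setup

A *learning operator* is a map $\Psi_{NN}=\mathcal R\circ\Gamma\circ\mathcal E$. The encoder $\mathcal E$ is a bounded linear map from the data space to $\mathbb R^{d_H}$, $\Gamma$ is a ReLU network, and the decoder $\mathcal R:\mathbb R^{d_Y}\to\mathcal Y$ is linear. As in [WY, La], size and depth refer to $\Gamma$. We study the existence of networks, not their training.

Given a Borel probability measure $\mathbb P$ on $B_R$ and an orthonormal basis $(e_i)$ of $H$, put
$$
\lambda_i=\mathbb E_{a\sim\mathbb P}\langle a,e_i\rangle^2,\qquad \mathrm{Pr}_n=\sum_{i>n}\lambda_i .
$$
For the Stokes eigenbasis, $\mathrm{Pr}_n$ is the projection error of [WY]. It is smallest for the *PCA basis*, the ordered eigenbasis of $\Sigma=\mathbb E[a\otimes a]$. Only $e_1,\dots,e_m$ and $\mathrm{Pr}_m$ enter the bound (2.4) below, so the kernel of $\Sigma$ may be omitted from this basis.

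### 2.4 Main results

**Theorem 2.1.** *Let $d=2$ and $0<\theta<1$. There is $C=C(R,\nu,T,\theta)$ with the following property. For every Borel probability measure $\mathbb P$ on $B_R$, every orthonormal basis of $H$ and every integer $m\ge2$, there is a learning operator with*
$$
d_H,d_Y\le Cm\log^3m,\qquad \operatorname{depth}\le C\log^2m,\qquad \operatorname{size}\le Cm\log^9m,
$$
*such that*
$$
\mathbb E_{a\sim\mathbb P}\|\Psi_{NN}(a)-\Psi(a)\|_{\mathcal Y}^2\le C\Big(m^{-2\theta}+\sum_{i\ge1}\min\{1,i/m\}^{2\theta}\lambda_i\Big). \tag{2.4}
$$

The right side tends to zero for every $\mathbb P$, by dominated convergence. Thus (2.4) is a quantitative form of the 2D theorem of [WY]. Taking $\theta>\alpha$ and summing over dyadic blocks gives the following.

**Corollary 2.2.** *If $\mathrm{Pr}_n=O(n^{-2\alpha})$ with $0<\alpha<1$, then mean-square error $\epsilon$ is reached with size $O(\epsilon^{-1/(2\alpha)}\log^9(1/\epsilon))$.*

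**Remark 2.3.** Our encoder factors through $(\langle a,e_i\rangle)_{i\le m}$. One may use these $m$ coefficients themselves as the encoder, at the price of a dense first layer with $O(m^2\log^3m)$ weights.

The basis may also be learned from $N$ independent samples, as the ordered eigenbasis of the empirical second moment $\Sigma_N$. The sum in (2.4) equals $\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma S)$, where
$$
S=\sum_{i\le m}\big(1-(i/m)^{2\theta}\big)e_i\otimes e_i,\qquad \|S\|_{HS}\le\sqrt m .
$$
The empirical basis maximizes $\operatorname{tr}(\Sigma_NS)$, and $\mathbb E\|\Sigma-\Sigma_N\|_{HS}\le R^2/\sqrt N$. As in [BHKS], the expected sum therefore exceeds its PCA value by at most $2R^2\sqrt{m/N}$.

Faster rates are preserved when the data are uniformly approximable. Let $\mathcal X=H$ if $d=2$ and $\mathcal X=V$ if $d=3$. The Kolmogorov width $d_n(\mathcal K)$ is the infimum of $\sup_{a\in\mathcal K}\operatorname{dist}_{\mathcal X}(a,E)$ over subspaces $E$ of dimension $n$.

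**Theorem 2.4.** *Let $\mathcal K\subset\mathcal X$ be compact, with $d_n(\mathcal K)=O(n^{-\alpha})$ for some $\alpha>0$. If $d=3$, assume that every $a\in\mathcal K$ has a strong solution $\Psi(a)$ on $[0,T]$. For each $0<\alpha'<\alpha$ there is a constant $C$ such that, for every $m\ge1$, some learning operator with $d_H,d_Y,\operatorname{size}\le m$ satisfies*
$$
\sup_{a\in\mathcal K}\|\Psi_{NN}(a)-\Psi(a)\|_{\mathcal Y}\le Cm^{-\alpha'} .
$$

For compact sets of regular data that are low-dimensional in the sense of [WY], every $\alpha'$ is allowed. We do not remove the regularity assumption in 3D. A finite span of Stokes eigenfunctions is in general not invariant under the flow, so low dimension is not known to imply regularity.

**Theorem 2.5.** *Let $d=2$, use the PCA basis, and let $\Psi_{NN}$ be any learning operator with $\min\{d_Y,\operatorname{size}\}\le m$.*

1. *For every $\mathbb P$, the mean-square error in $\mathcal Y$ is at least $\mathrm{Pr}_m$. For every $\mathcal K$, the uniform error in $\mathcal Y$ is at least $d_m(\mathcal K)$.*
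2. *Every nonincreasing sequence $\lambda_i\ge0$ with sum at most $R^2$ is the spectrum of some $\mathbb P$ for which the mean-square error in $Y$ is at least $c\,\mathrm{Pr}_m$.*
3. *For every $\alpha>1$ there is $\mathbb P$ with $\mathrm{Pr}_n=O(n^{-2\alpha})$ for which the mean-square error in $Y$ is at least $c\,m^{-\alpha-1}$.*

*The measures and the constants $c>0$ do not depend on $m$ or $\Psi_{NN}$.*

By part 1, Corollary 2.2 is optimal up to the logarithm for *each* measure whose PCA error is comparable to $n^{-2\alpha}$. By part 3, applied with $1<\alpha<\theta$, Theorem 2.1 fails for every $\theta>1$, however large the network may be. We leave open the endpoint $\theta=1$ and the best rate for $\alpha>1$.

## 3 Learning operators for the weak solutions

Until Section 3.5.2, $d=2$, $a\in B_R$, $u=\Psi(a)$ and $z=z_a$. Constants depend only on $R,\nu,T,\theta$. Choose $r\in(2,5/2]$ close to $2$, and then $\mu$ and $\beta$, so that
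$$
\kappa:=3-\frac r2,\qquad \frac\theta\kappa<\mu<\frac1r,\qquad \frac2r<\beta<1,\qquad p:=\frac{2r}{r-2}\ge10. \tag{3.1}
$$

### 3.1 Decomposition into parabolic boxes

Let $\gamma_\tau$ be the heat kernel on $\mathbb R^2$. The kernel $K(t,x)$ of $e^{\nu t\Delta}\mathsf P\operatorname{div}$ is the periodization of
$$
\delta_{ij}\partial_k\gamma_{\nu t}+\int_{\nu t}^\infty\partial_i\partial_j\partial_k\gamma_\tau\,d\tau .
$$
For $|y|\le|x|/2$ we have $|\nabla^l\gamma_\tau(x+iy)|\le C_l\tau^{-1-l/2}e^{-|x|^2/8\tau}$. After integration and periodization, $K$ extends holomorphically in space, with
$$
|K(t,x+iy)|\le C(|x|+\sqrt t)^{-3}\qquad(0<t\le T,\ |y|\le|x|/2). \tag{3.2}
$$
Here and below $|x|$ denotes distance to the origin on the torus.

**Lemma 3.1.** *For $(t_0,x_0)\in\Omega$, both $u$ and $z$ extend holomorphically to $\{|t-t_0|<ct_0,\ |x-x_0|<c\sqrt{t_0}\}$, and are bounded there by $Ct_0^{-1/2}$.*

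*Proof.* The energy inequality and the decay of enstrophy give $\|\nabla u(t)\|_{L^2}\le Ct^{-1/2}$. Hence $\|u(t)\|_{L^8}\le Ct^{-3/8}$. Since $\|K(t)\|_{L^{4/3}}\le Ct^{-3/4}$, Duhamel's formula from time $t/2$ gives $\|u(t)\|_{L^\infty}\le Ct^{-1/2}$.

We now use the parameter trick [An]. Let $t_1=c_1t_0$ and $\mathcal L=\zeta\nu\Delta+\xi\cdot\nabla$, with complex parameters $|\zeta-1|<1/4$ and $|\xi|<t_1^{-1/2}$. For $t\le t_1$, the operator $e^{t\mathcal L}$ is $e^{\nu t\Delta/2}$ composed with convolution by a complex Gaussian of bounded $L^1$ norm. If $c_1$ is small, the Picard iteration for
$$
v(t)=e^{t\mathcal L}u(t_0-t_1)-\zeta\int_0^te^{(t-s)\mathcal L}\mathsf P\operatorname{div}(v\otimes v)\,ds
$$
therefore converges uniformly on $[0,t_1]\times\mathbb T^2$ and in the parameters. The limit is holomorphic in $(\zeta,\xi)$ and bounded by $Ct_0^{-1/2}$. For real parameters, uniqueness gives $v(t_1,x_0)=u(t_0+(\zeta-1)t_1,x_0+t_1\xi)$. For $z$, omit the integral. ∎

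Let $q\in[1/2,1)$, to be fixed in Lemma 3.3. For $j\ge0$, let $h_j$ be the largest number $2\pi2^{-k}$ not exceeding $2\pi q^{j/2}$. A *box of level $j$* is a set
$$
Q=(q^{j+1}T,q^jT]\times S_Q,
$$
where $S_Q$ is a dyadic square of side $h_Q=h_j$ and centre $x_Q$. We write $j(Q)=j$. The boxes partition $\Omega$, and $h_Q\asymp\sqrt t$ on $Q$, uniformly in $q$.

For a scalar or vector field $f$ and a matrix field $F$, put
$$
[f]_Q=h_Q\sup_Q|f|,\qquad [F]^*_Q=h_Q^2\sup_Q|F| .
$$
We write $\|\cdot\|_s$ for the $\ell^s$ norm over boxes. Then $\|F\|_{L^2(Q)}\le C[F]^*_Q$. By Lemma 3.1, $[u]_Q$ and $[z]_Q$ are at most a constant $A$ independent of $q$.

Write $Q'\preceq Q$ if $j(Q')\ge j(Q)$. For such a pair set
$$
\vartheta=\frac{h_{Q'}}{h_Q},\qquad D=1+\frac{|x_Q-x_{Q'}|}{h_Q},\qquad g(Q,Q')=\vartheta^{1/3}D^{-\beta}.
$$
For other pairs set $g=0$.

**Lemma 3.2.** *We have $[\mathcal DF]_Q\le\sum_{Q'}G(Q,Q')[F]^*_{Q'}$, where, with $C_0$ independent of $q$,*
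$$
G(Q,Q')=\begin{cases}C_0\sqrt{1-q}\,D^{-3},&j(Q')=j(Q),\\ C_0\vartheta^2D^{-3},&j(Q')>j(Q),\\ 0,&j(Q')<j(Q).\end{cases}
$$

*Proof.* Later boxes do not contribute. For $Q'\preceq Q$ and $(t,x)\in Q$, we must bound
$$
h_Qh_{Q'}^{-2}\iint_{Q'\cap\{s<t\}}|K(t-s,x-y)|\,dy\,ds .
$$
If $D\ge4$ or $q^{j(Q')-j(Q)}\le1/4$, then $|K|\le C(h_QD)^{-3}$, and we use $|Q'|\le C(1-q)h_{Q'}^4$. In the remaining case $\vartheta\asymp D\asymp1$. Since $\|K(\tau)\|_{L^1}\le C\tau^{-1/2}$, the integral is then at most $C\sqrt{1-q}\,h_{Q'}$. ∎

### 3.2 Properties of the solution operator

The next lemma is a Gronwall inequality whose constant does not depend on the number of scales.

**Lemma 3.3.** *One can fix $q$ and $\delta_0\in(0,A)$ so that the following holds. Let $0\le b_j\le A$, with $b_j\le\delta_0$ for all but $J$ levels, and put*
$$
(\mathsf Bx)_Q=81\sum_{Q'}G(Q,Q')\,b_{j(Q')}\,x_{Q'} .
$$
*Then $\|\mathsf B^k\|\le C_J2^{-k}$ on $\ell^4$, on $\ell^p$, and for each seminorm $\|g(Q_0,\cdot)x\|_r$, uniformly in $Q_0$. Also, $G$ is bounded on $\ell^4$ and $\ell^p$.*

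*Proof.* Fix levels $i\ge j$, so that $\vartheta=h_i/h_j\le2q^{(i-j)/2}$. For $\gamma>2$,
$$
\sum_{j(Q)=j}D^{-\gamma}\le C,\qquad \sum_{j(Q')=i}D^{-\gamma}\le C\vartheta^{-2}. \tag{3.3}
$$
By Schur's test, the block of $G$ from level $i$ to level $j$ has norm at most $C\vartheta^{2/s}$ on $\ell^s$.

The triangle inequality gives $g(Q_0,Q)g(Q,Q')\le g(Q_0,Q')$. So the norm of this block in the weighted seminorm is at most the $\ell^r$ norm of the block of $G/g$. Since $3-\beta>2$, that norm is at most $C\vartheta^{2/r-1/3}$.

In all three cases the block norm is thus at most $C'q^{(i-j)/p}$ for $i>j$, and at most $C'\sqrt{1-q}$ for $i=j$, with $C'$ independent of $q$. Young's inequality gives the boundedness of $G$. Choose $q$, and then $\delta_0$, so that
$$
81AC'\sqrt{1-q}\le\tfrac14,\qquad 81C'\delta_0\sum_{k\ge1}q^{k/p}\le\tfrac14 .
$$

Now give level $j$ the additional weight
$$
\omega_j=(\delta_0/A)^{\#\{i>j:\ b_i>\delta_0\}}\in[(\delta_0/A)^J,1].
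$$
For $i>j$ we have $\omega_jb_i\le\delta_0\omega_i$. By Young's inequality, $\mathsf B$ has norm at most $1/2$ in the resulting equivalent norms. ∎

From now on $q$ is fixed.

**Lemma 3.4.** *Let $s>2$, let $f_1,\dots,f_n$ be orthonormal in $H$, and put $\rho=(\sum_i|z_{f_i}|^2)^{1/2}$. Then $\sum_Q[\rho]_Q^s\le C_sn$.*

*Proof.* On level $j$, split the nonzero frequencies $k$ into bands. Band $0$ is $\{h_j|k|>1/2\}$, and band $l\ge1$ is $\{2^{-l-1}<h_j|k|\le2^{-l}\}$. Let $z_f^l$ be the part of $z_f$ in band $l$, and define $\rho_l$ from the $z^l_{f_i}$. Then $\rho\le\sum_l\rho_l$.

Bessel's inequality gives, on level $j$,
$$
\rho_l(t,x)^2\le C\sum_{k\in\text{band }l}e^{-2\nu t|k|^2}\le C4^{-l}h_j^{-2}.
$$
Thus $[\rho_l]_Q\le C2^{-l}$. Next apply the embedding $H^2\subset L^\infty$ on each box, rescaled to the unit cube, and then Parseval's identity. This gives
$$
\sum_{j(Q)=j}[z_f^l]_Q^2\le C\sum_{k\in\text{band }l}e^{-ch_j^2|k|^2}|\hat f(k)|^2 .
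$$
For fixed $k$ and $l$, the sum of $e^{-ch_j^2|k|^2}$ over the levels at which $k$ lies in band $l$ is bounded. Hence $\sum_Q[\rho_l]_Q^2\le Cn$. It follows that $\|[\rho_l]\|_s^s\le C2^{-l(s-2)}n$, and we sum the norms over $l$. ∎

In particular $\|[z]\|_s\le C_s$ for every $s>2$. Define the local majorant
$$
W_Q(f)=\|g(Q,\cdot)[f]\|_r .
$$
Since $g(Q,Q)=1$ and $\beta r>2$, (3.3) gives
$$
[f]_Q\le W_Q(f),\qquad \|W(f)\|_r\le C\|[f]\|_r. \tag{3.4}
$$

**Lemma 3.5.** *With $W=W(z)$ we have $\|W\|_r\le C$ and*
$$
[u]_Q\le CW_Q,\qquad [u\otimes u-z\otimes z]^*_Q\le CW_Q^3 .
$$

*Proof.* The first bound follows from (3.4) and Lemma 3.4.

By Lemma 3.1, $h_Qu$ is uniformly bounded and Lipschitz once $Q$ is rescaled to the unit cube. Hence $[u]_Q^7\le C\iint_Q|u|^4$, and (2.2) gives $\|[u]\|_7\le C$. So $b_j=\max_{j(Q)=j}[u]_Q$ satisfies the hypothesis of Lemma 3.3 with $J\le C$.

By (2.1) and Lemma 3.2, $[u]\le[z]+\mathsf B[u]$. Since $\mathsf B^k[u]\to0$ in $\ell^p$, iteration gives $[u]\le\sum_k\mathsf B^k[z]$. The weighted case of Lemma 3.3 now gives $[u]_Q\le W_Q(u)\le CW_Q$.

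Finally, $G/g^2\le C\vartheta^{4/3}D^{-1}$ for $Q'\preceq Q$. By (3.3) this is bounded in $\ell^3$ as a function of $Q'$, and hence in $\ell^{r/(r-2)}$. Hölder's inequality gives
$$
[u-z]_Q\le\sum_{Q'\preceq Q}\frac G{g^2}\,\big(g\,[u]_{Q'}\big)^2\le CW_Q(u)^2\le CW_Q^2 .
$$
Multiply by $[u]_Q+[z]_Q\le CW_Q$. ∎

### 3.3 The sampling error

**Lemma 3.6.** *Let $Z$ be an $m$-dimensional subspace of a real space $L^2(\Xi)$, and let $k\ge1$. There is a random linear map $I$, using only the values of its argument at $2mk$ random points, such that for every $f\in L^2(\Xi)$,*
$$
\mathbb E\|f-If\|^2\le2\operatorname{dist}(f,Z)^2+2^{-k}\|f\|^2 .
$$

*Proof.* Let $(\phi_i)$ be an orthonormal basis of $Z$, let $\Pi$ be the projection onto $Z$, and put $w=m^{-1}\sum_i\phi_i^2$. If $\xi$ has density $w$, then $w(\xi)^{-1}f(\xi)\sum_i\phi_i(\xi)\phi_i$ has mean $\Pi f$ and second moment at most $m\|f\|^2$. An average $Xf$ of $2m$ independent copies therefore satisfies $\mathbb E\|Xf-\Pi f\|^2\le\|f\|^2/2$.

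With independent copies $X_l$, put $f_0=0$ and $f_{l+1}=f_l+X_l(f-f_l)$. Then
$$
f-f_{l+1}=(f-\Pi f)+(\Pi-X_l)(f-f_l),
$$
and the two terms are orthogonal. Hence $\mathbb E\|f-f_{l+1}\|^2\le\operatorname{dist}(f,Z)^2+\frac12\mathbb E\|f-f_l\|^2$. Take $If=f_k$. ∎

### 3.4 The network approximation error

Let $\mathcal S$ be any set of at most $M$ boxes, with $M$ larger than a fixed constant, and let $\Omega_{\mathcal S}$ be their union. Put $n=\lceil C_1\log M\rceil$, with $C_1$ large.

We need a stable way to recover polynomials from point values. On $[-1,1]$, apply to $f(\cos\varphi)$ the discrete convolution, on $4n$ equally spaced angles, with the de la Vallée Poussin kernel $2\Phi_{2n}-\Phi_n$. Here $\Phi_n$ is the Fejér kernel of degree $n-1$. This operator has norm at most $3$ in the maximum norm. It reproduces polynomials of degree $n$, and its values have degree at most $2n$.

Its tensor product $\mathcal V$ on a box uses $O(n^3)$ *nodes* and has norm at most $27$. For an array $F$ of values at the nodes of $\mathcal S$, we define $\mathcal VF$ box by box and extend it by zero. For arrays, the suprema in $[\,\cdot\,]_Q$ and $[\,\cdot\,]^*_Q$ are taken over nodes. By Lemma 3.1 and the geometric convergence of polynomial approximation to analytic functions,
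$$
[u\otimes u-\mathcal V(u\otimes u)]^*_Q\le Ce^{-cn}\le CM^{-3}\qquad(Q\in\mathcal S). \tag{3.5}
$$

**Lemma 3.7.** *There is a product $\mathcal A$ of two matrices, with $O(Mn^8)$ nonzero entries in total, such that for every array $F$ and every $Q\in\mathcal S$,*
$$
[\mathcal AF-\mathcal D\mathcal VF]_Q\le CM^{-2}\max_{Q'\in\mathcal S}[F]^*_{Q'} .
$$

*Proof.* Fix a target $Q\in\mathcal S$. Consider the dyadic squares $B$ with
$$
h_Q\le\operatorname{side}(B)\le\operatorname{dist}(B,S_Q),
$$
and call the maximal ones *far*. By maximality, a far square lies within $5\operatorname{side}(B)$ of $S_Q$, so there are $O(1)$ of each size. The rest of the torus consists of at most nine *near* squares of side $h_Q$. Each source $Q'\preceq Q$ lies over one near or far square.

Discard the sources with $\vartheta<M^{-2}$, and those over far squares of side greater than $Mh_Q$. Each has $G\le CM^{-3}$ and there are at most $M$ of them, so the error is admissible. There remain $O(n)$ levels and $O(n)$ far squares.

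Evaluate the contributions from near squares exactly. A given source is near $O(n)$ targets, so this takes $O(Mn\cdot n^6)$ entries.

Let $B$ be far and $(t,x)$ a node of $Q$. By (3.2), $y\mapsto K(t-s,x-y)$ is holomorphic and bounded by $C\operatorname{side}(B)^{-3}$ within distance $c\operatorname{side}(B)$ of $B$. Replace it by its de la Vallée Poussin polynomial on $B$. The resulting error is at most $Ce^{-cn}[F]^*_{Q'}$ for each source, which is admissible. The contribution of one level over $B$ now depends linearly on the $O(n^3)$ coefficients of the polynomials
$$
s\mapsto\int_B\mathcal VF(s,y)\,y_1^{k_1}y_2^{k_2}\,dy,\qquad 0\le k_1,k_2\le2n .
$$
These moments do not depend on the target.

The first matrix copies $F$ and computes the moments. A source enters only squares of side between $h_{Q'}$ and $M^3h_{Q'}$, so this takes $O(Mn^7)$ entries. The second matrix evaluates the near and far contributions, with $O(M\cdot n^2\cdot n^6)$ entries. ∎

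**Lemma 3.8.** *There is a constant $\delta_1\in(0,1)$ with the following property. For every $\mathcal S$ there is a network of size $O(Mn^9)$ and depth $O(n^2)$ that maps the node values of $z$ to an array $F$. Whenever $\delta:=\sup_{Q\notin\mathcal S}W_Q(z)\le\delta_1$, it satisfies*
$$
\|\mathcal VF-u\otimes u\|_{L^2(\Omega_{\mathcal S})}\le C(\delta^\kappa+M^{-1}).
$$

*Proof. Step 1: thresholds.* Let $r'=(r+2)/2$. Since $g\le1$ and $\|[z]\|_{r'}\le C$, Lemma 3.5 gives
$$
[u]_Q\le C\big(\sup_{Q'}g(Q,Q')[z]_{Q'}\big)^{1-r'/r}.
$$
Fix $\delta_1$ so that $[u]_Q\le\delta_0$ whenever this supremum is at most $5\delta_1$. Then fix $J_0$ so that $A\,g(Q,Q')\le\delta_1$ whenever $j(Q')>j(Q)+J_0$.

Let $\zeta_j$ be the largest absolute value of a component of $h_{Q'}z$ at a node of a box $Q'\in\mathcal S$ with $j\le j(Q')\le j+J_0$. Put $\zeta_j=0$ if there is no such box. Define $b_j$ as a continuous function of $\zeta_j$: it equals $\delta_0$ for $\zeta_j\le\delta_1$, equals $A$ for $\zeta_j\ge2\delta_1$, and is affine in between.

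We claim that $[u]_Q\le b_j$ on level $j$. This is clear if $\zeta_j\ge2\delta_1$. Suppose instead that $\zeta_j<2\delta_1$. The nodes are $C/n$-dense in a rescaled box, so the boxes entering $\zeta_j$ satisfy $[z]_{Q'}\le2\zeta_j+C/n\le5\delta_1$. Boxes outside $\mathcal S$ satisfy $[z]_{Q'}\le\delta_1$, and boxes beyond level $j+J_0$ satisfy $g[z]_{Q'}\le\delta_1$. Hence $[u]_Q\le\delta_0\le b_j$, which proves the claim.

Only boundedly many boxes have $[z]_{Q'}>\delta_1$. So $b_j>\delta_0$ on boundedly many levels, and Lemma 3.3 applies to $(b_j)$ with $J\le C$.

*Step 2: iteration.* For an array $U$, let $\bar U$ be obtained by clipping each component on level $j$ to $[-b_j/h_j,b_j/h_j]$. By Step 1, $|\bar U-u|\le|U-u|$ at the nodes, and
$$
[\bar U\otimes\bar U-u\otimes u]^*_Q\le3b_{j(Q)}[U-u]_Q .
$$
Start from $U^0=0$. Apply (2.3) to $h_Q\bar U^k/A$ to compute an array $F^k$ with $[F^k-\bar U^k\otimes\bar U^k]^*_Q\le M^{-3}$, and set
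$$
U^{k+1}=z+\mathcal AF^k .
$$
The output is $F=F^n$.

Let $E^k_Q=[U^k-u]_Q$ for $Q\in\mathcal S$, and $E^k_Q=0$ otherwise. Subtract (2.1), and use (3.5) with Lemmas 3.2, 3.5 and 3.7. Since $[F^k]^*\le C$ and $3\cdot27=81$, we obtain
$$
E^{k+1}\le\mathsf BE^k+C\,G(1_{\mathcal S^c}W^2)+CM^{-2}1_{\mathcal S}.
$$
For $s\in\{4,p\}$ we have $\|E^0\|_s\le C$ and $\|1_{\mathcal S^c}W^2\|_s\le C\delta^{2-r/s}$. Lemma 3.3 gives
$$
\|E^n\|_s\le C(\delta^{2-r/s}+M^{-1}).
$$
Since $1/r+1/p=1/2$ and $2-r/p=\kappa$, the node values satisfy
$$
\|1_{\mathcal S}[F-u\otimes u]^*\|_2\le2\|[u]\|_r\|E^n\|_p+\|E^n\|_4^2+M^{-2}\le C(\delta^\kappa+M^{-1}).
$$
The stability of $\mathcal V$ and (3.5) give the stated error.

*Step 3: size.* Only the thresholds of levels that meet $\mathcal S$ are needed. Binary trees of maxima compute them with depth $O(n)$ and size $O(Mn^4)$. Each of the $O(n)$ iterations has depth $O(n)$ and size $O(Mn^8)$, including the cost of carrying $z$ and the thresholds. ∎

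### 3.5 Approximation of Leray–Hopf solutions

#### 3.5.1 Arbitrary distributions in 2D: proof of Theorem 2.1

For bounded $m$ the zero network suffices, so let $m$ be large. Write $a_i=\langle a,e_i\rangle$. The encoder first replaces $a$ by $\sum_{i\le m}a_ie_i$. By (2.2) this costs at most $C\,\mathrm{Pr}_m$ in mean square. From now on $z$ and $u$ belong to the projected datum.

*Choice of boxes.* Put
$$
\psi_i=(m/i)^\mu z_{e_i},\qquad v_i=(i/m)^\mu a_i,\qquad \rho^2=\sum_{i\le m}|\psi_i|^2,\qquad \sigma^2=\sum_{i\le m}v_i^2\le R^2 .
$$
Then $z=\sum_{i\le m}v_i\psi_i$ and $|z|\le\sigma\rho$. Apply Lemma 3.4 to dyadic blocks of indices. Since $\mu<1/r$,
$$
\|[\rho]\|_r\le C\sum_{2^k\le m}(m/2^k)^\mu\,2^{k/r}\le Cm^{1/r}.
$$
By (3.4), the set $\mathcal S=\{Q:W_Q(\rho)>\delta_1/R\}$ has at most $M=Cm$ elements. It does not depend on $a$, and outside it $W_Q(z)\le\delta_1\sigma/R\le\delta_1$.

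Let $\Omega'=\Omega\setminus\Omega_{\mathcal S}$. Lemmas 3.8 and 3.5 give
$$
\|\mathcal VF-u\otimes u\|_{L^2(\Omega_{\mathcal S})}\le C(\sigma^\kappa+m^{-1}), \tag{3.6}
$$
$$
\|u\otimes u-z\otimes z\|_{L^2(\Omega')}^2\le C\sum_{Q\notin\mathcal S}W_Q(z)^6\le C\sigma^{6-r}=C\sigma^{2\kappa}. \tag{3.7}
$$

*The quadratic term on $\Omega'$.* Consider the linear map $(c_{ij})\mapsto\sum_{i,j} c_{ij}\psi_i\otimes\psi_j$ from $\mathbb R^{m\times m}$ to $L^2(\Omega')$. Its squared Hilbert–Schmidt norm is
$$
\iint_{\Omega'}\rho^4\le C\sum_{Q\notin\mathcal S}[\rho]_Q^4\le C\sum_Q[\rho]_Q^r\le Cm .
$$
Its $(m+1)$-st singular value is therefore at most $C$. The map sends $(v_iv_j)$, which has norm $\sigma^2$, to $z\otimes z$. So there is an $m$-dimensional space $Z\subset L^2(\Omega')$, independent of $a$, with $\operatorname{dist}(z\otimes z,Z)\le C\sigma^2$.

Let $z^{(1)},z^{(2)}$ be the components of $z$. Define a matrix field on $\Omega'$ by
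$$
f_{kl}=R^2\rho^2\,\times_{m^{-2}}\Big(\frac{z^{(k)}}{R\rho},\frac{z^{(l)}}{R\rho}\Big),
$$
with $f=0$ where $\rho=0$. Then $\|f-z\otimes z\|_{L^2(\Omega')}\le Cm^{-3/2}$ and $\|f\|_{L^2(\Omega')}\le C$. Apply Lemma 3.6 on $\Xi=\Omega'\times\{1,2\}^2$, with $\lceil2\log_2m\rceil$ rounds. By Fubini's theorem, some choice of the $O(m\log m)$ points gives
$$
\mathbb E_{a\sim\mathbb P}\|If-z\otimes z\|^2_{L^2(\Omega')}\le C(\mathbb E\sigma^4+m^{-2}). \tag{3.8}
$$

*The learning operator.* The encoder returns $a_1,\dots,a_m$ and the values of $z$ at the nodes and at the sampled points. These are $O(m\log^3m)$ bounded linear functionals. The network copies the $a_i$, computes $F$ by Lemma 3.8, and computes each sampled value of $f$ exactly with one copy of $\times_{m^{-2}}$. The decoder returns
$$
\Psi_{NN}(a)=\sum_{i\le m}a_iz_{e_i}+\mathcal D\big(\mathcal VF+1_{\Omega'}If\big),
$$
which is linear in the network output. The bounds on $d_H$, $d_Y$, depth and size follow.

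By (2.1), (2.2), (3.6)–(3.8) and $\sigma^4\le C\sigma^{2\kappa}$,
$$
\mathbb E\|\Psi_{NN}(a)-u\|_{\mathcal Y}^2\le C(\mathbb E\sigma^{2\kappa}+m^{-2}).
$$
Let $s_k\le R^2$ be the sum of $a_i^2$ over $2^k\le i<2^{k+1}$, $i\le m$. Since $\kappa>1$ and $\mu\kappa>\theta$, Hölder's inequality gives
$$
\sigma^{2\kappa}\le C\Big(\sum_{2^k\le m}(2^k/m)^{2\mu}s_k\Big)^\kappa\le C\sum_{2^k\le m}(2^k/m)^{2\theta}s_k^\kappa\le C\sum_{i\le m}(i/m)^{2\theta}a_i^2 .
$$
Taking expectations and adding the projection error proves (2.4). ∎

#### 3.5.2 Compact sets in 2D and 3D: proof of Theorem 2.4

This proof uses only analyticity. It follows the localization argument of [CD], but estimates whole blocks of coordinates at once. Constants may depend on $\mathcal K$, $\alpha$ and $\alpha'$.

Consider the map $u\mapsto(\partial_tu-\nu\Delta u+\mathsf P(u\cdot\nabla u),u(0))$. It is a continuous quadratic polynomial between the spaces
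$$
\begin{aligned}
L^2_tV\cap H^1_tV'&\to L^2_tV'\times H &&(d=2),\\
L^2_t(V\cap H^2)\cap H^1_tH&\to L^2_tH\times V&&(d=3).
\end{aligned}
$$
Its derivative is invertible, by the standard energy estimates for the linearized equations. The analytic inverse function theorem and uniqueness show that $\Psi$ is real analytic near $\mathcal K$, with values in $\mathcal Y$. By compactness, Cauchy's estimates and polarization, there is $\varrho>0$ such that
$$
\Psi(b+h)=\sum_{l\ge0}T_{b,l}(h,\dots,h),\qquad\|T_{b,l}\|\le C\varrho^{-l},
$$
for all $b\in\mathcal K$ and $\|h\|_{\mathcal X}<\varrho$, where $T_{b,l}$ is $l$-linear.

By taking sums of nearly optimal subspaces, choose nested orthogonal projections $\Pi_k$ of rank at most $2^k$ with $\|a-\Pi_ka\|_{\mathcal X}\le C2^{-\alpha k}$ on $\mathcal K$. Fix $\eta>0$ and $\gamma<\alpha$ with $\gamma/(1+\eta)>\alpha'$. For $a,b\in\mathcal K$ put
$$
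h_{k_0}=\Pi_{k_0}(a-b),\qquad h_k=(\Pi_k-\Pi_{k-1})(a-b)\quad(k>k_0).
$$
Choose $k_0$ large and then $\epsilon_0$ small, so that $\sum_{k\ge k_0}2^{-\eta k}\le1/2$ and
$$
\sum_{k\ge k_0}2^{\gamma k}\|h_k\|_{\mathcal X}\le\varrho/2\qquad\text{whenever }\|h_{k_0}\|_{\mathcal X}\le\epsilon_0 .
$$

Expand $\Psi(a)$ into the terms $T_{b,l}(h_{k_1},\dots,h_{k_l})$, and keep those with $k_1+\dots+k_l\le L$. When $\|h_{k_0}\|_{\mathcal X}\le\epsilon_0$, the discarded terms have total norm at most
$$
C2^{-\gamma L}\sum_l\Big(\varrho^{-1}\sum_k2^{\gamma k}\|h_k\|_{\mathcal X}\Big)^l\le C2^{-\gamma L}.
$$
The number of retained tuples is at most $2^{\eta L}\sum_l(\sum_{k\ge k_0}2^{-\eta k})^l\le2^{\eta L+1}$. Each is a combination of at most $2^L$ monomials of degree at most $L$ in the coordinates of $\Pi_L(a-b)$. The coefficients lie in $\mathcal Y$ and have norm at most $C^L$.

Choose finitely many centres $b\in\mathcal K$ and a piecewise linear partition of unity $(\varphi_b)$ on $\Pi_{k_0}\mathcal K$, with $\varphi_b$ supported within $\epsilon_0$ of $\Pi_{k_0}b$. Such a partition is computed by a fixed network: take successive differences of $\min\{1,\chi_1+\dots+\chi_i\}$ for suitable ReLU bumps $\chi_i$.

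The network outputs each monomial multiplied by $\varphi_b(\Pi_{k_0}a)$, and the decoder attaches the coefficients. By (2.3), each product is computed to accuracy $e^{-C'L}$, for any fixed $C'$, with size $O(L^3)$. The total size is $O(L^32^{(1+\eta)L})$ and the error is $O(2^{-\gamma L})$. Since $\gamma/(1+\eta)>\alpha'$, the theorem follows. ∎

## 4 Lower bounds

This section proves Theorem 2.5. A network of size $m$ has at most $m$ outputs that are not identically zero. Hence $\Psi_{NN}$ takes values in a subspace $Z\subset\mathcal Y$ of dimension at most $m$.

*Part 1.* The initial values of the elements of $Z$ form a subspace $Z_0\subset H$ of dimension at most $m$. We have $\|\Psi_{NN}(a)-\Psi(a)\|_{\mathcal Y}\ge\operatorname{dist}_H(a,Z_0)$, and both claims follow.

*Part 2.* Let $e_i$ be the normalized shear flow proportional to $(0,\cos ix_1)$, and let $a=\sum_i\pm\sqrt{\lambda_i}\,e_i$ with independent uniform signs. The nonlinearity vanishes, so $\Psi(a)=z_a$. The fields $z_{e_i}$ are orthogonal in $Y$, with $\|z_{e_i}\|_Y^2\ge c:=(1-e^{-2\nu T})/(2\nu)$. The second moment of $\Psi(a)$ in $Y$ therefore has eigenvalues at least $c\lambda_i$, which gives the claim.

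*Part 3.* For $n=1,2,4,\dots$ consider the $n^2$ data
$$
a_{ij}=\frac R{2\pi}\,(\cos ix_2,\ \cos jx_1),\qquad n<i\le2n,\quad 4n<j\le5n .
$$
They lie in $B_R$ and span a space of dimension $2n$. Give this family total probability proportional to $n^{-2\alpha}$, distributed uniformly. Then $\mathrm{Pr}_k=O(k^{-2\alpha})$.

Fix one such datum, with $n$ large. We have $\|z\|_{L^4(\Omega)}\le Cn^{-1/2}$. By (2.1), (2.2) and continuity in the final time, $\|u\|_{L^4}\le Cn^{-1/2}$ and $\|u-z\|_{L^4}\le Cn^{-1}$. Therefore
$$
\|u-z-\mathcal D(z\otimes z)\|_Y\le Cn^{-3/2}.
$$
Solving the vorticity equation for the quadratic term gives
$$
\operatorname{curl}\mathcal D(z\otimes z)=\frac{R^2}{4\pi^2}(j^2-i^2)\,t\,e^{-\nu(i^2+j^2)t}\cos jx_1\cos ix_2 .
$$
Hence $\|\mathcal D(z\otimes z)\|_Y\ge c/n$.

Let $\Pi$ be the projection onto the frequencies with $4n<|k_1|\le5n$ and $n<|k_2|\le2n$. It annihilates $z$ and fixes $\mathcal D(z\otimes z)$, so $\|\Pi\Psi(a_{ij})\|_Y\ge c/n$ for large $n$. By uniqueness, $\Psi(a_{ij})$ has periods $2\pi/j$ in $x_1$ and $2\pi/i$ in $x_2$. Thus $\Pi\Psi(a_{ij})$ contains only the frequencies $(\pm j,\pm i)$, and these $n^2$ fields are orthogonal in $Y$.

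Choose a large dyadic $n$ with $2m\le n^2\le Cm$. By Bessel's inequality, the average squared distance of these orthogonal fields from $\Pi Z$ is at least $cn^{-2}(1-m/n^2)$. The mean-square error is therefore at least $cn^{-2\alpha-2}\ge cm^{-\alpha-1}$. ∎

**Remark 4.1.** Theorem 2.1 has no analogue for general analytic operators. Consider the entire map $a\mapsto(a^{\otimes l}/l!)_{l\ge1}$ into the Hilbert sum of the tensor powers of $H$. For dyadic $n$ and $1\le l\le n$, give probability proportional to $2^{-l}n^{-2\alpha}$ to the data $Rl^{-1/2}\sum_{i\in I}e_i$, where $I$ is a uniformly chosen $l$-subset of $(n,2n]$. Then $\mathrm{Pr}_k=O(k^{-2\alpha})$.

The parts of these $\binom nl$ tensors $a^{\otimes l}$ with distinct indices are orthogonal. A decoder of dimension at most $\frac12\binom nl$ therefore leaves a mean-square error of at least $c_ln^{-2\alpha}$. Since $l$ is arbitrary, no algebraic rate holds for this map.
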